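# The Cost of Bounded Follow-Up for Screening in Accelerated Failure Time Models with a Known Error Law

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joint screening by projection replaces a censored outcome with a synthetic response. If the study ends while some subjects are alive, the usual response is biased. We ask how much of this bias can be removed, assuming a known log-concave error density, a bounded linear predictor, and independent censoring. We construct a response that extrapolates beyond the end of follow-up. For uncorrelated sub-Gaussian covariates with a concentrated Gram matrix and $p\ge n^3$, the projection estimator with this response attains the minimax screening threshold up to a constant, with no sparsity assumed. With $N=n/\log p\to\infty$, the threshold is $N^{-1/2+(\log 3+o(1))/\log\log N}$ in the lognormal model. It is $N^{-\omega/2+o(1)}$ in the log-logistic model, for an explicit $\omega\in(0,1)$. In the Weibull model, it decays more slowly than every power of $N$. Marginal and projection rules face the same threshold even when only two covariates are active.

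*Key words and phrases:* Extrapolation, insufficient follow-up, inverse probability weighting, minimax lower bound, synthetic response, ultrahigh-dimensional covariates.

## 1. Introduction

Genomic survival studies record far more covariates than subjects, and they close before every subject has failed. Screening methods address the first difficulty. This paper determines what the second one costs them.

Let $T$ be a survival time, $C$ a censoring time, and $\boldsymbol X$ a vector of $p$ covariates. We observe $n$ independent copies of $(T\wedge C,\Delta,\boldsymbol X)$, where $\Delta=I(T\le C)$. The accelerated failure time (AFT) model is

$$Y=\log T=U+\varepsilon,\qquad U=\alpha+\boldsymbol\beta^{\mathsf T}\boldsymbol X. \tag{1.1}$$

A screening rule is *sure at level* $\gamma$ if, with probability tending to one, its list contains

$$\mathcal M_\star(\gamma)=\{j:|\beta_j|\ge\gamma\}.$$

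Fang and Xu (2020) rank the covariates by the absolute entries of

$$\widehat{\boldsymbol\beta}=\mathbf X^{\mathsf T}(\mathbf X\mathbf X^{\mathsf T})^{-1}\widehat{\boldsymbol Y}, \tag{1.2}$$

the projection of Wang and Leng (2016). Here $\mathbf X$ is the $n\times p$ design matrix. Their response is $\widehat Y_i=\Delta_iY_i/\widehat G(Y_i)$, where $\widehat G$ is the Kaplan–Meier estimator of $G(y)=P(\log C\ge y)$.

Their Assumption A4 keeps the weights bounded by ending follow-up at a time $C_{\max}$, which a positive fraction of subjects outlive. Under that assumption,

$$E\{\Delta Y/G(Y)\mid \boldsymbol X\}=E\{Y\,I(T\le C_{\max})\mid\boldsymbol X\},$$

which is in general a nonlinear function of $U$. They also assume elliptical covariates, for which such a distortion only rescales the least squares target (Li and Duan, 1989). Genotypes and their interactions are not elliptical. This raises a question. Can another synthetic response restore linearity under A4, and how small an effect can then be screened?

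Earlier work does not answer it. The responses of Koul, Susarla, and Van Ryzin (1981), Leurgans (1987), and Fan and Gijbels (1994) are unbiased when follow-up covers the support of $T$. Ding and Nan (2015) overcome bounded follow-up by estimating $\boldsymbol\beta$ and using a linear predictor of unbounded range. For uncensored data with known covariance, a single coefficient can be estimated at rate $n^{-1/2}$ without sparsity (Bradic, Fan, and Zhu, 2022). The extension to nonlinear links by Chen, Liu, and Mukherjee (2024) uses Gaussian covariates or universality conditions. We know of no result that gives the screening threshold under bounded follow-up without such structure.

We find this threshold for a known error law and a bounded $U$, over the class of uncorrelated designs described in Section 3. It is $r(n/\log p)$ up to constants, where $r$ is the value of a convex program. We then evaluate $r$ for the three error laws that appear in the simulations of Fang and Xu (2020).

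| Error law | Model | $r(N)$ |
|---|---|---|
| Normal | Lognormal | $N^{-1/2+(\log 3+o(1))/\log\log N}$ |
| Logistic | Log-logistic | $N^{-\omega/2+o(1)}$ |
| Extreme value | Weibull | $N^{-(\log\rho+o(1))/(2\log\log N)}$ |

The constants $\omega\in(0,1)$ and $\rho>1$ are given in (5.1). With complete data, all three entries would be of order $N^{-1/2}$.

Several tools are borrowed.

- Linear extrapolation beyond an observation window goes back to Good and Toulmin (1956). Moment identities that hold for every value of a latent effect are central to Bonhomme (2012).
- The duality between linear estimators and two-point lower bounds is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). The last paper also evaluates such programs by complex analysis.
- We use moment matching as in Wu and Yang (2020), weighted potential theory as in Saff and Totik (1997), and independent effects on many cells as in Robins and Ritov (1997).

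What is new is the evaluation of $r$ for censored data and its identification as the screening threshold.

Section 2 defines the response, and Section 3 gives its screening properties. Section 4 contains the lower bounds. Section 5 evaluates the threshold, and Section 6 discusses limitations. The proofs are in the Supplementary Material that follows.

## 2. The Extrapolated Response

Choose the unit of time so that $C_{\max}=1$. Suppose that $U$ lies in a known interval $\mathcal U=[u_0,u_1]$ of length $D>0$. Let $P_u$ be the law of $V=\min(u+\varepsilon,0)$, let $E_u$ be its expectation, and put $Q=P_{u_0}$.

**Definition 1.** For $N\ge1$, the *extrapolation error* is

$$r(N)=\inf_{\psi\in L^2(Q)}\Big[\sup_{u\in\mathcal U}|E_u\psi(V)-u|+\{\mathrm{Var}_Q(\psi)/N\}^{1/2}\Big]. \tag{2.1}$$

Take $N=n/\log p$ and write $r_n=r(N)$. Choose any $\psi$ for which the bracket in (2.1) is at most $2r_n$. Clip it to $[-Nr_n,Nr_n]$ and call the result $\psi_N$. The proposed response is

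$$\widehat Y_i=\psi_N(0)+\frac{\Delta_i\{\psi_N(Y_i)-\psi_N(0)\}}{\widehat G(Y_i)}, \tag{2.2}$$

where the second term is zero for a censored subject. The choice $\psi_N(v)=v$ would return the response of Fang and Xu (2020).

The program (2.1) is convex and does not involve the data. Screening therefore still takes a single fit. We substitute (2.2) into (1.2) and keep the set $\mathcal M_d$ of the $d$ largest absolute entries.

## 3. The Sure Screening Properties

Throughout, $p\ge n$ and $\log p=o(n)$. The letters $c$ and $M$ denote positive constants that may change from line to line. They depend only on the error law, $\mathcal U$, and the constants in the following assumptions.

**B1.** The error $\varepsilon$ is independent of $\boldsymbol X$ and has a known, fixed, positive, log-concave density. Almost surely, $U$ lies in the fixed interval $\mathcal U$.

**B2.** The censoring time is independent of $(\boldsymbol X,\varepsilon)$, with $C\le1$ and $P(C=1)\ge c_0>0$.

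**B3.** The covariates have mean zero and invertible covariance $\Sigma$. The entries of $\boldsymbol W=\Sigma^{-1}\boldsymbol X$ satisfy $E\exp(W_j^2/B^2)\le2$, for a fixed $B\ge4$.

**B4.** We have $\Sigma=\mathbf I_p$ and $P(\|\mathbf X\mathbf X^{\mathsf T}/p-\mathbf I_n\|>n^{-1/2})\le n^{-1/2}$.

*Remark 1:* B1 and B2 imply A4 of Fang and Xu (2020). Neither ellipticity nor sparsity is assumed, and the law of $C$ is unknown.

*Remark 2:* B4 isolates the effect of censoring from that of correlation. It holds for independent standardized sub-Gaussian covariates when $p\ge n^3$ and $n$ is large. It also holds for the dependent designs used in Section 4.

**Theorem 1.** *Assume B1 and B2, and let $\widehat{\boldsymbol Y}$ be given by (2.2). Each statement below holds with probability tending to one, uniformly over the models concerned.*

*(i) For any given $p\times n$ matrix $\mathbf A$ computed from $\mathbf X$, with $\boldsymbol U=(U_1,\dots,U_n)^{\mathsf T}$,*

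$$\|\mathbf A\widehat{\boldsymbol Y}-\mathbf A\boldsymbol U\|_\infty\le M\,n\max_{j,i}|A_{ji}|\;r_n .$$

*(ii) Under B3, $\|n^{-1}\Sigma^{-1}\mathbf X^{\mathsf T}\widehat{\boldsymbol Y}-\boldsymbol\beta\|_\infty\le Mr_n$.*

*(iii) Under B3 and B4, the projection (1.2) satisfies $\|(p/n)\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le Mr_n$. Moreover, there is a constant $M_0$ such that $\mathcal M_\star(M_0r_n)\subset\mathcal M_d$ for $d=\lfloor n/\log n\rfloor$.*

Part (i) compares any linear screener with its own noiseless, uncensored version, on any design. Part (ii) estimates joint effects when the covariance is known.

## 4. The Limits of Screening

We first show that no procedure, linear or not, improves on part (iii) by more than a constant.

**Theorem 2.** *Let $p\ge n^3$, fix $\eta\in(0,1)$, and let $d=o(p^{1-\eta^2})$. Fix error and censoring laws as in B1 and B2. There is a law of $\boldsymbol X$ on $\{-1,1\}^p$, satisfying B3 and B4 for large $n$, with the following property. For every rule $\widehat{\mathcal M}$ that returns at most $d$ indices, there are $(\alpha,\boldsymbol\beta)$ satisfying B1 and an index $J$ such that*

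$$\beta_J\ge\eta r_n/4,\qquad \max_{j\ne J}|\beta_j|\le M\sqrt{(\log p)/p},\qquad P(J\in\widehat{\mathcal M})\to0 .$$

*The rule may be randomized and may use the laws of $\boldsymbol X$, $\varepsilon$, and $C$.*

These models have one dominant effect and many tiny ones. For the rules in common use, the tiny effects are unnecessary.

Call $\widehat{\mathcal M}$ a *score rule* if it keeps the $d$ largest of $p$ scores, with ties broken by index. The $j$th score may depend only on the $j$th column of $\mathbf X$, the matrix $\mathbf X\mathbf X^{\mathsf T}$, the censored outcomes, and independent randomization.

This class contains (1.2) with any response computed from the censored outcomes, as well as its ridge version and each bootstrap refit. It also contains the marginal rules of Fan, Feng, and Wu (2010), Gorst-Rasmussen and Scheike (2013), Song et al. (2014), and Chen, Peng, and Zhou (2026), but not iterated versions of them.

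**Theorem 3.** *Let $p$, $\eta$, $d$, and the error and censoring laws be as in Theorem 2. For every score rule, there are models satisfying B1–B4 for large $n$, with exactly two nonzero coefficients $\beta_1\ge D/\sqrt8$ and $\beta_J=\eta r_n/2$, such that $P(J\in\widehat{\mathcal M})\to0$.*

Theorem 1(iii) and Theorem 2 with $\eta=1/2$ give the threshold.

**Corollary 1.** *Let $p\ge n^3$ and $d=\lfloor n/\log n\rfloor$. Over the models satisfying B1–B4, the rule given by (1.2) and (2.2) is uniformly sure at level $M_0r_n$. No rule with lists of size $d$ is uniformly sure at level $r_n/8$.*

## 5. Three Error Laws

The error scale is known, so we divide (1.1) by it and use standard error laws. Put $a=e^{-u_1}$ and $b=e^{-u_0}$, and define

$$\rho=\coth(D/4),\qquad \omega=\frac{\int_0^a\{(1+x)(a-x)(b-x)\}^{-1/2}\,dx}{\int_{-1}^a\{(1+x)(a-x)(b-x)\}^{-1/2}\,dx}. \tag{5.1}$$

**Theorem 4.** *Fix $\mathcal U$ and let $N\to\infty$.*

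*(i) If $P(\varepsilon>y)=\exp(-e^y)$, then $r(N)=N^{-(\log\rho+o(1))/(2\log\log N)}$.*

*(ii) If $P(\varepsilon>y)=1/(1+e^y)$, then $r(N)=N^{-\omega/2+o(1)}$.*

*(iii) If $\varepsilon$ is standard normal, then $r(N)=N^{-1/2+(\log3+o(1))/\log\log N}$.*

*Remark 3:* Fang and Xu (2020) work with effects of size $n^{-\kappa}$. In the setting of Corollary 1, let $\log p=n^{\xi+o(1)}$ with $0\le\xi<1$. The critical value of $\kappa$ is $(1-\xi)/2$ in the lognormal model and $(1-\xi)\omega/2$ in the log-logistic model. In the Weibull model, no $\kappa>0$ is attainable.

*Remark 4:* Lengthening the study translates $\mathcal U$ and leaves $\rho$ unchanged. Thus the Weibull obstruction appears for any fixed fraction of survivors at the end of the study, however small. The constant $\log3$ does not depend on $\mathcal U$ at all. In the log-logistic model, $a$ and $b$ are the extreme odds of failing during follow-up. If the failure probabilities range from $1/2$ to $4/5$, then $\omega\approx0.54$.

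*Remark 5:* In all three cases $r(N)\to0$, so the bias can be removed in the limit. However, $\sqrt N\,r(N)\to\infty$, so no function of $V$ with finite variance is exactly unbiased on $\mathcal U$.

## 6. Discussion

Bounded follow-up is usually introduced to simplify the analysis of inverse probability weights. For nonelliptical covariates, it can determine the size of the effects that can be screened. Three error laws that give the same rate with complete data then give a nearly parametric rate, a slower polynomial rate, and a subpolynomial rate.

The upper bounds need a known error law, including its scale, and a bounded linear predictor. An unknown covariance matrix is a separate source of difficulty even without censoring (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Lu, 2026), and we have not combined the two.

The lower bounds concern the worst case over covariate laws, and they do not apply to Gaussian designs. In sparse models they cover only score rules, so a penalized likelihood may do better there. Finally, the results are asymptotic, and we have not studied (2.2) numerically.

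## Supplementary Material

### S1. Duality

For a signed measure $\nu$ on $\mathcal U$, let $\|\nu\|$ be its total variation and put $h_\nu=\int(dP_u/dQ)\,d\nu(u)$. Write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and let $\zeta=N^{-1/2}$. Call $\nu$ *feasible* if

$$\nu(\mathcal U)=0,\qquad\|\nu\|\le1,\qquad\|h_\nu\|_Q\le\zeta .$$

**Lemma 1.** *Under B1, $dP_u/dQ\le M$ for all $u\in\mathcal U$, and*

$$r(N)=\max_{\nu\ \mathrm{feasible}}\int u\,d\nu\ \ge\ c\zeta .$$

*Proof.* Let $f$ be the error density. By log-concavity, $f(v-u)/f(v-u_0)$ is nondecreasing in $v$. For $v<0$ it is therefore at most $f(-u)/f(-u_0)\le M$. The ratio at the atom is at most $1/Q(\{0\})$. In particular, $u\mapsto E_u\psi$ is continuous for $\psi\in L^2(Q)$, by dominated convergence.

The bracket in (2.1) is the maximum of

$$\int u\,d\nu+E_Q\{\psi(h-h_\nu)\}$$

over pairs $(\nu,h)$ with $\|\nu\|\le1$, $E_Qh=0$, and $\|h\|_Q\le\zeta$. These pairs form a convex, weak-star compact set. The displayed expression is affine and continuous in each argument, so Sion's minimax theorem allows us to exchange the infimum and the maximum. The infimum over $\psi$ is $-\infty$ unless $h=h_\nu$. Since $E_Qh_\nu=\nu(\mathcal U)$, the identity follows.

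For the inequality, take $\nu=c\zeta(\delta_{u_1}-\delta_{u_0})$. ∎

### S2. Proof of Theorem 1

Write $r=r_n$ and $V_i=\min(Y_i,0)$. Before clipping, $\mathrm{Var}_Q(\psi)\le4Nr^2$ and $|E_Q\psi|\le|u_0|+2r$. By Lemma 1, $\sup_uE_u\psi^2\le MNr^2$. Clipping changes $E_u\psi$ by at most $E_u\psi^2/(Nr)\le Mr$. Also $\psi_N(0)^2\le MNr^2$, because $Q(\{0\})>0$.

Let $\widetilde Y_i$ be (2.2) with $G$ in place of $\widehat G$. Then $E(\widetilde Y_i\mid\boldsymbol X_i,Y_i)=\psi_N(V_i)$. Since $G\ge c_0$ on $(-\infty,0]$,

$$|E(\widetilde Y_i\mid \boldsymbol X_i)-U_i|\le Mr,\qquad E(\widetilde Y_i^2\mid\boldsymbol X_i)\le MNr^2,\qquad|\widetilde Y_i|\le MNr. \tag{S.1}$$

The inequality of Bitouzé, Laurent, and Massart (1999), with the roles of $T$ and $C$ exchanged, gives

$$P\Big\{\sqrt n\,P(T>1)\sup_{y\le0}|\widehat G(y)-G(y)|>x\Big\}\le2.5\,e^{-2x^2+Mx}.$$

Here $P(T>1)\ge P(\varepsilon>-u_0)>0$. Hence, uniformly over the models,

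$$\|\widehat{\boldsymbol Y}-\widetilde{\boldsymbol Y}\|_2=O_P(n^{-1/2})\,O_P(\sqrt{nN}\,r)=o_P(\sqrt n\,r),\qquad\|\widehat{\boldsymbol Y}\|_2=O_P(\sqrt{nN}\,r). \tag{S.2}$$

(i) Condition on $\mathbf X$, and scale $\mathbf A$ so that $|A_{ji}|\le1/n$. By (S.1), each entry of $\mathbf A(\widetilde{\boldsymbol Y}-\boldsymbol U)$ has mean at most $Mr$ in absolute value. By Bernstein's inequality and a union bound, with probability at least $1-2/p$, all entries are within

$$M\Big\{\sqrt{Nr^2(\log p)/n}+Nr(\log p)/n\Big\}=2Mr \tag{S.3}$$

of their means. The rows of $\mathbf A$ have Euclidean norm at most $n^{-1/2}$. By (S.2), replacing $\widetilde{\boldsymbol Y}$ with $\widehat{\boldsymbol Y}$ therefore adds $o_P(r)$.

(ii) Since $E(\boldsymbol WU)=\boldsymbol\beta$, (S.1) gives $|E(W_j\widetilde Y)-\beta_j|\le Mr$. Conditioning on $\boldsymbol X$ gives, for $k\ge2$,

$$E|W_j\widetilde Y|^k\le\tfrac12\,k!\,(MNr^2)(MNr)^{k-2}.$$

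The moment form of Bernstein's inequality yields (S.3) again. By Markov's inequality, $\max_j\sum_iW_{ij}^2\le3B^2n$ except with probability $p\,2^ne^{-3n}\to0$. The Cauchy–Schwarz inequality and (S.2) complete the argument.

(iii) Put $\mathbf E=(\mathbf X\mathbf X^{\mathsf T}/p)^{-1}-\mathbf I_n$. By B4, $\|\mathbf E\|\le2n^{-1/2}$ with probability tending to one. The difference between $(p/n)\widehat{\boldsymbol\beta}$ and the estimator in (ii) is $n^{-1}\mathbf X^{\mathsf T}\mathbf E\widehat{\boldsymbol Y}$. By the bound on the column norms and (S.2), its largest entry is $O_P(r\sqrt{N/n})=o_P(r)$.

Now let $\gamma=M_0r$ be at least four times the error bound. Any index ranked at or above a member of $\mathcal M_\star(\gamma)$ has $|\beta_j|\ge\gamma/2$. Since $\|\boldsymbol\beta\|_2^2=\mathrm{Var}(U)\le D^2/4$, there are at most $D^2/\gamma^2$ such indices. By Lemma 1, this number is at most $N\le n/\log n$ when $M_0$ is large. ∎

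### S3. Proofs of Theorems 2 and 3

The censored outcome can be generated from $V=\min(Y,0)$ and an independent $C$. We may therefore assume that the rule observes $V_1,\dots,V_n$.

*Two mixing laws.* Let $\nu$ attain the maximum in Lemma 1. Define the probability measures

$$\pi_0=\tfrac12|\nu|+\tfrac12\big(1-\tfrac12\|\nu\|\big)(\delta_{u_0}+\delta_{u_1}),\qquad\pi_{\pm1}=\pi_0\pm\tfrac{\eta}{2}\nu .$$

Each puts mass at least $1/4$ at both endpoints. If $\bar u$ is the mean of $\pi_0$, then $\pi_{\pm1}$ has mean $\bar u\pm\eta r_n/2$.

Let $\bar P=\int P_u\,d\pi_0$, so that $\bar P\ge Q/4$. The mixture $\int P_u\,d\pi_{\pm1}$ has density $1\pm h$ with respect to $\bar P$, where $h=(\eta/2)h_\nu\,dQ/d\bar P$. Thus

$$E_{\bar P}h^2\le\eta^2\|h_\nu\|_Q^2\le\eta^2/N .$$

*A bound for lists.* Let $\boldsymbol Z$ be a random vector whose entries $Z_j$, $j\in\mathcal J$, are uniform on $\{-1,1\}$. Consider $n$ independent copies of $(\boldsymbol Z,V)$. Under $\mathbb Q_0$, let $V\sim\bar P$ independently of $\boldsymbol Z$. Under $\mathbb Q_j$, let $V$ have law $\int P_u\,d\pi_{Z_j}$ given $\boldsymbol Z$.

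The likelihood ratio $\prod_i\{1+Z_{ij}h(V_i)\}$ has second moment at most $(1+\eta^2/N)^n\le p^{\eta^2}$ under $\mathbb Q_0$. For any randomized list of size at most $d$, the Cauchy–Schwarz inequality gives

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb Q_j(j\in\widehat{\mathcal M})\le\Big\{\frac{p^{\eta^2}}{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb Q_0(j\in\widehat{\mathcal M})\Big\}^{1/2}\le\Big(\frac{p^{\eta^2}d}{|\mathcal J|}\Big)^{1/2}. \tag{S.4}$$

This tends to zero when $|\mathcal J|\ge p/3$.

We also use a standard bound (Vershynin, 2010, Theorem 5.39 and Remark 5.40). If $\boldsymbol x_1,\dots,\boldsymbol x_m\in\mathbb R^n$ have independent Rademacher or standard normal entries and $m\le p$, then

$$\Big\|\sum_{j\le m}\boldsymbol x_j\boldsymbol x_j^{\mathsf T}-m\mathbf I_n\Big\|\le M\sqrt{np}\quad\text{with probability at least }1-2e^{-n}. \tag{S.5}$$

*Proof of Theorem 2.* Choose $q$ with $2^q\le p<2^{q+1}$. Give each subject a uniform cell $\boldsymbol s\in\{-1,1\}^q$. Let the covariates indexed by $\mathcal J=\{1,\dots,2^q-1\}$ be the products $\chi_j(\boldsymbol s)$ of the nonempty subsets of its entries. Let the remaining covariates be independent Rademacher variables.

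Then $\Sigma=\mathbf I_p$ and B3 holds. The $n$ cells are distinct except with probability $n^2/p\le1/n$. When they are distinct, the columns in $\mathcal J$ contribute $2^q\mathbf I_n-\mathbf 1\mathbf 1^{\mathsf T}$ to $\mathbf X\mathbf X^{\mathsf T}$. Together with (S.5), this gives B4.

Draw $J$ uniformly from $\mathcal J$. Given $J$, draw $U(\boldsymbol s)\sim\pi_{\chi_J(\boldsymbol s)}$ independently over the cells. The functions $1$ and $\chi_j$ form an orthonormal basis, so $U$ has the form (1.1), with

$$\beta_j=2^{-q}\sum_{\boldsymbol s}U(\boldsymbol s)\chi_j(\boldsymbol s)\quad(j\in\mathcal J)$$

and all other coefficients zero. The mean of $\beta_j$ is $\eta r_n/2$ for $j=J$ and zero otherwise. By Hoeffding's inequality, all coefficients are within $M\sqrt{(\log p)/p}=o(r_n)$ of their means, with prior probability tending to one.

When the cells are distinct, the $U_i$ are independent given $J$ and the cells. Averaged over the prior, the law of the data given $J$ is therefore within $1/n$ of $\mathbb Q_J$ in total variation. By (S.4), the prior average of $P(J\in\widehat{\mathcal M})$ tends to zero. Hence some realization has all the stated properties. ∎

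*Proof of Theorem 3.* Let $\mathcal J=\{2,\dots,\lceil p/2\rceil\}$. Take $X_2,\dots,X_p$ independent, Rademacher on $\mathcal J$ and standard normal elsewhere. For $J\in\mathcal J$, draw $U\sim\pi_{X_J}$ given these variables, and set

$$X_1=(U-\bar u-\eta r_nX_J/2)/\varsigma,$$

where $\varsigma>0$ makes the variance one.

The endpoint masses give $\varsigma^2\ge D^2/8$, so $|X_1|\le\sqrt8$. Since $E(X_1\mid X_2,\dots,X_p)=0$, we have $\Sigma=\mathbf I_p$. Assumption B3 holds, and B4 follows from (S.5). The only nonzero coefficients are $\beta_1=\varsigma$ and $\beta_J=\eta r_n/2$.

The normal columns contribute to $\mathbf X\mathbf X^{\mathsf T}$ a Wishart matrix $\mathbf S$ with $m=\lfloor p/2\rfloor$ degrees of freedom. It is independent of the other columns and of the outcomes. Fix the first column $\boldsymbol x_1$, and rotate it onto the first axis.

Adding $\boldsymbol x_1\boldsymbol x_1^{\mathsf T}$ to $\mathbf S$ then shifts the Schur complement of the lower block by $\|\boldsymbol x_1\|_2^2\le8n$, and changes no entry other than $S_{11}$. That complement is $\chi^2_{m-n+1}$ and is independent of those other entries. Its density is unimodal with height $O(p^{-1/2})$. Hence deleting $\boldsymbol x_1\boldsymbol x_1^{\mathsf T}$ from the Gram matrix changes the joint law of the scores in $\mathcal J$ by $O(n/\sqrt p)=o(1)$ in total variation.

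After this deletion, those scores are randomized functions of the columns in $\mathcal J$ and of $V_1,\dots,V_n$, whose law is $\mathbb Q_J$. If $J$ is selected, its score is among the $d$ largest in $\mathcal J$. Applying (S.4) to that list shows that $P(J\in\widehat{\mathcal M})\to0$ for some choice of $J$. ∎

### S4. Proof of Theorem 4(i)

We use Lemma 1 in all three parts. Put $L=\log(1/\zeta)=\frac12\log N$. From here on, $\eta$ is an arbitrary small positive number, and constants may depend on it.

Two elementary facts hold on any fixed nondegenerate compact interval, for $k\ge1$.

- **(F1)** The absolute coefficients of a polynomial of degree at most $k$ sum to at most $M^k$ times its supremum norm.
- **(F2)** Any numbers $m_0,\dots,m_k$ are the first moments of a signed measure of total variation at most $M^k\max_j|m_j|$.

The first follows from the Chebyshev expansion. The second follows from the first by the Hahn–Banach theorem.

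For parts (i) and (ii), put $\lambda=e^{-u}\in[a,b]$. The survival function of $T$ given $U=u$ is $e^{-\lambda t}$ or $1/(1+\lambda t)$, respectively. Let $S_\nu(t)$ be its integral against $\nu$.

On the time scale, the $\nu$-mixture has density $-S_\nu'$ on $(0,1)$ and an atom $S_\nu(1)$ at one. The density and the atom of $Q$ are bounded below, and $Q(T\le t)\le bt$. If $\nu(\mathcal U)=0$, then $S_\nu(0)=0$, and so

$$|S_\nu(t)|\le\|h_\nu\|_Q\min(1,\sqrt{bt})\quad(0\le t\le1),\qquad\|h_\nu\|_Q\le M\sup_{[0,1]}|S_\nu'|. \tag{S.6}$$

Now consider the Weibull case. Since $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$, we can write

$$\lambda=\frac{a+b}2+\frac{b-a}2\cos\theta=\frac{(\sqrt a+\sqrt b)^2}4\,|1+e^{i\theta}/\rho|^2,\qquad\theta\in[0,\pi].$$

Taking logarithms gives

$$u=\text{const}+2\sum_{j\ge1}\frac{(-1)^j\cos j\theta}{j\rho^j}. \tag{S.7}$$

*Lower bound.* Let $\nu$ be the image of $(-1)^k\pi^{-1}\cos(k\theta)\,d\theta$. Then $\|\nu\|\le1$, and $\nu$ annihilates polynomials in $\lambda$ of degree less than $k$. By (S.7), $\int u\,d\nu=1/(k\rho^k)$.

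Taylor's theorem gives $|S_\nu'|\le b^k/(k-1)!$ on $[0,1]$. By (S.6), $\nu$ is feasible for some $k\sim L/\log L$. Thus $r(N)\ge\rho^{-(1+o(1))L/\log L}$.

*Upper bound.* Let $\nu$ be feasible, and put $m_j=\int\lambda^j\,d\nu$. Choose $K\sim L/\log L$ with $b^{K+1}/(K+1)!\le\zeta$. By (S.6), the polynomial $\sum_{j\le K}m_j(-t)^j/j!$ is bounded by $2\zeta$ on $[0,1]$. Let $k=\lfloor(1-\eta)K\rfloor$. Then (F1) gives

$$\max_{j\le k}|m_j|\le2\zeta M^Kk!=e^{-(\eta+o(1))L}.$$

Truncate (S.7) at degree $k$, and apply (F1) to the resulting polynomial in $\lambda$. This yields

$$\int u\,d\nu\le M\rho^{-k}+e^{-(\eta+o(1))L}.$$

The first term dominates. Letting $\eta\downarrow0$ proves part (i). ∎

### S5. Proof of Theorem 4(ii)

Here $S_\nu(t)=\int(1+\lambda t)^{-1}d\nu$ is analytic on the Riemann sphere outside $F=[-1/a,-1/b]$. Direct integration gives $\int_0^\infty\{(1+\lambda t)^{-1}-(1+t)^{-1}\}\,dt/t=u$. Therefore, if $\nu(\mathcal U)=0$,

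$$\int u\,d\nu=\int_0^\infty S_\nu(t)\,\frac{dt}t. \tag{S.8}$$

Let $\Omega$ be the sphere with $[0,1]$ and $F$ removed. Let $w$ be harmonic in $\Omega$, with boundary values one on $[0,1]$ and zero on $F$.

The substitution $x=-1/t$ sends these slits to $[-\infty,-1]$ and $[a,b]$. The Schwarz–Christoffel integral with the integrand of (5.1) maps the upper half-plane onto a rectangle, with the two slits as opposite sides. On that rectangle, $w$ is linear. Hence, for $t>1$, $w(t)$ is the ratio in (5.1) with the lower limit $0$ replaced by $-1/t$. In particular, $w$ decreases strictly on $[1,\infty]$ from $1$ to $\omega$.

*Upper bound.* Let $\nu$ be feasible and $\eta<\omega$. The function $tS_\nu(t)$ is analytic outside $F$, including at infinity. It is bounded by $\zeta$ on $[0,1]$ and by $M$ on the curve $\{w=\eta\}$. The maximum principle for its log modulus gives

$$|tS_\nu(t)|\le M\zeta^{(w(t)-\eta)/(1-\eta)}\le M\zeta^{\omega-\eta},\qquad t\ge1 .$$

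By (S.6), the part of (S.8) over $(0,1)$ is at most $M\zeta$. Thus $r(N)\le M\zeta^{\omega-\eta}$.

*Lower bound.* Let $\Psi$ map $\Omega$ conformally onto an annulus $\{e^{-\Lambda}<|z|<1\}$, with $|\Psi|=e^{-\Lambda w}$ and $\Psi(\infty)>0$. By reflection symmetry, $\Psi(\bar s)=\overline{\Psi(s)}$. Hence $\Psi$ is positive on $(1,\infty)$.

Take $\eta$ with $\omega+2\eta<1$. The curve $\Gamma=\{w=1-\eta\}$ separates $[0,1]$ from $F\cup\{\infty\}$. It meets the positive axis at a single point $t_1>1$. On $\Gamma$, we have $|\Psi|^k=\vartheta$, where $\vartheta=e^{-k\Lambda(1-\eta)}$.

Since $|\Psi|\le1$, shrinking a contour onto $F$ and passing to a weak limit gives a measure $\sigma$ on $F$, with $\|\sigma\|\le M$ uniformly in $k$, such that

$$\int\phi\,d\sigma=\frac1{2\pi i}\oint_{\text{around }F}\phi(s)\,\Psi(s)^k\,\frac{ds}s$$

for every $\phi$ analytic near $F$. Its moments are real, so $\sigma$ is real. Let $\nu$ be the image of $d\sigma(s)/(-s)$ under $u=\log(-s)$. Then $\|\nu\|\le M$ and $S_\nu(t)=\int(t-s)^{-1}d\sigma(s)$.

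For $t$ inside $\Gamma$, the contour integrand for $S_\nu(t)$ is $O(|s|^{-2})$ at infinity, so the contour can be moved to $\Gamma$. It follows that $|S_\nu|+|S_\nu'|\le M\vartheta$ on $[0,1]$.

To compute $\int u\,d\nu$, take $\phi(s)=\log(-s)/(-s)$. Move the contour to $\Gamma$ and to the two sides of the cut $[t_1,\infty)$, across which the logarithm jumps by $2\pi i$. For large $k$, this gives

$$\Big|\int u\,d\nu\Big|\ge\int_{t_1}^\infty\Psi(t)^k\,\frac{dt}{t^2}-M\vartheta\ge c\,e^{-k\Lambda(\omega+\eta)},$$

because $w(t)\le\omega+\eta$ for all large $t$.

Finally, subtract $\nu(\mathcal U)\delta_{u_0}$ from $\nu$. Since $|\nu(\mathcal U)|=|S_\nu(0)|\le M\vartheta$, the preceding bounds persist. Let $k$ be the least integer with $\vartheta\le\zeta$. By (S.6), a fixed multiple of $\pm\nu$ is feasible, and so $r(N)\ge c\,\zeta^{(\omega+\eta)/(1-\eta)}$. Letting $\eta\downarrow0$ in both bounds proves part (ii). ∎

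### S6. Proof of Theorem 4(iii)

Let $\varphi$ be the standard normal density, let $\tau=-u_0$, and put $\|P\|_-^2=\int_{-\infty}^\tau P^2\varphi$. The constant $3$ comes from the following polynomial inequality, in which integrals without limits are over $\mathbb R$.

**Lemma 2.** *Let $k\to\infty$ with $\tau$ fixed.*

*(a) Uniformly over real polynomials $P$ of degree at most $k$ with $\|P\|_-\le1$,*

$$\int|yP(y)|\varphi(y)\,dy\le3^{k+o(k)},\qquad\int P^2\varphi\le M^k.$$

*(b) Some such polynomial satisfies $\int P\varphi=0$ and $\int yP(y)\varphi(y)\,dy\ge3^{k-o(k)}$.*

*Proof.* We first construct a logarithmic potential that matches the weight on the observed half-line. Put $\ell=4/\sqrt3$, and let $\mu$ be the probability measure on $[0,\ell]$ with density $(2\pi)^{-1}(x+\ell/2)\sqrt{(\ell-x)/x}$. Then

$$\int\frac{d\mu(x)}{z-x}=\frac z2-\frac12\Big(z+\frac\ell2\Big)\sqrt{1-\ell/z}. \tag{S.9}$$

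Indeed, the right side is analytic off $[0,\ell]$, has the jump prescribed by the density, and behaves like $3\ell^2/(16z)=1/z$ at infinity.

Define the continuous function

$$g(z)=\int\log|z-x|\,d\mu(x)-\int\log x\,d\mu(x).$$

By (S.9), $g(x)=x^2/4$ on $[0,\ell]$ and $g(x)\le x^2/4$ for $x\ge\ell$. For $s>0$,

$$\frac d{ds}\Big\{g(-s)-\frac{s^2}2\Big\}=\frac12\Big\{\Big(\frac\ell2-s\Big)\sqrt{1+\ell/s}-s\Big\}.$$

This changes sign only at $s=\ell/3$, from positive to negative. With $s=\ell\sinh^2\theta$, integration gives

$$g(-s)=\frac{s^2}4+2\theta+\frac23\sinh2\theta-\frac16\sinh4\theta .$$

At $s=\ell/3$, we have $e^{2\theta}=3$, $\sinh2\theta=4/3$, $\sinh4\theta=40/9$, and $s^2/4=4/27$. Therefore

$$\max_{s\ge0}\{g(-s)-s^2/2\}=\log3 . \tag{S.10}$$

In the rest of the proof, we use the variable $x=(\tau-y)/\sqrt k$, for which

$$\varphi(y)=\varphi(\tau)\exp(-kx^2/2+\tau\sqrt k\,x).$$

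(a) Put $P_1(x)=P(y)$. On an interval of length $1/k$, the Legendre expansion gives $\sup P_1^2\le k(k+1)^2\int P_1^2$. On such an interval within $[0,\ell]$, the weight varies by a bounded factor. Hence $|P_1(x)|\le e^{kx^2/4+o(k)}$ on $[0,\ell]$.

The function $\log|P_1|-kg$ is subharmonic off $[0,\ell]$ and bounded above near infinity. By the maximum principle, $|P_1(z)|\le e^{kg(z)+o(k)}$ uniformly in $z$. Since $g$ grows logarithmically, (S.10) yields

$$\int_\tau^\infty|yP|\varphi\le e^{o(k)}\int_0^\infty(1+s)\,e^{k\{g(-s)-s^2/2\}+|\tau|\sqrt k\,s}\,ds=3^{k+o(k)} .$$

The integral over $y<\tau$ is at most one, by the Cauchy–Schwarz inequality. The same pointwise bound gives $\int P^2\varphi\le M^k$.

(b) Let $l=\lfloor(k-1)/2\rfloor$, and let $x_i$ be the $i/l$ quantile of $\mu$. Define the nonnegative polynomial

$$R(y)=\exp\Big(-2l\int\log x'\,d\mu(x')\Big)\prod_{i=1}^l(x-x_i)^2 .$$

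The empirical measure of the $x_i$ converges weakly to $\mu$. Hence $k^{-1}\log R\to g(x)$ uniformly for $x$ in compact subsets of $(-\infty,0)$.

On any compact set, we also have $k^{-1}\log R\le g(x)+o(1)$ uniformly. To see this, bound $\log|x-x_i|$ by the continuous kernel $\log\max(|x-x_i|,t)$, pass to the limit, and let $t\downarrow0$ using Dini's theorem. Moreover, $R\le\{M(1+|x|)\}^k$ everywhere. Since $g(x)\le x^2/4$ for $x\ge0$, we obtain

$$\|(1+|y|)R\|_-\le e^{o(k)}. \tag{S.11}$$

By (S.10), $R\varphi=3^{k+o(k)}$ uniformly on the unit interval that starts at $y=\tau+\sqrt k\,\ell/3$. Put $y_*=\int yR\varphi/\int R\varphi$. Part (a) and (S.11) then give $|y_*|\le e^{o(k)}$.

The polynomial $P=(y-y_*)R$ therefore has $\int P\varphi=0$ and $\|P\|_-\le e^{o(k)}$. The integral of $(y-y_*)^2$ over any unit interval is at least $1/12$, so

$$\int yP\varphi=\int(y-y_*)^2R\varphi\ge3^{k-o(k)} .$$

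Normalizing $P$ proves (b). ∎

We now prove part (iii). Let $H_j$ be the monic Hermite polynomials for $\varphi$. For $\nu$ with $\nu(\mathcal U)=0$, put $m_j=\int(u-u_0)^j\,d\nu$ and

$$H(y)=\int e^{(u-u_0)y-(u-u_0)^2/2}\,d\nu(u)=\sum_{j\ge1}\frac{m_jH_j(y)}{j!}.$$

Then $\int u\,d\nu=m_1=\int yH\varphi$, and $h_\nu(v)=H(v-u_0)$ for $v<0$. Since $\int H\varphi=0$, the value of $h_\nu$ at the atom is $-\int_{-\infty}^\tau H\varphi/Q(\{0\})$. Therefore

$$\|H\|_-\le\|h_\nu\|_Q\le M\|H\|_- .$$

Let $K$ be the least integer with $\sum_{j>K}D^{2j}/j!\le\zeta^2$. Then

$$K\sim2L/\log L\sim\log N/\log\log N .$$

Whenever $\|\nu\|\le1$, the terms of $H$ beyond degree $K$ have $L^2(\varphi)$ norm at most $\zeta$.

*Upper bound.* If $\nu$ is feasible, the truncation of $H$ at degree $K$ has $\|\cdot\|_-$ norm at most $2\zeta$. Lemma 2(a) gives $m_1\le\zeta\,3^{K+o(K)}$.

*Lower bound.* Let $k=\lfloor(1-\eta)K\rfloor$, and write the polynomial of Lemma 2(b) as $P=\sum_{j=1}^kc_jH_j/j!$. Then $c_1\ge3^{k-o(k)}$, and $|c_j|\le M^k\sqrt{k!}$ by Lemma 2(a).

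By (F2), there is a measure $\nu$ on $\mathcal U$ with $m_j=\zeta c_j$ for $1\le j\le k$, and $m_j=0$ for $j=0$ and for $k<j\le K$, such that

$$\|\nu\|\le M^K\zeta\sqrt{k!}=e^{-(\eta+o(1))L}.$$

For large $N$, this is at most one, and then $\|H\|_-\le2\zeta$. A fixed multiple of $\nu$ is thus feasible, and $r(N)\ge\zeta\,3^{k-o(k)}$.

Letting $\eta\downarrow0$ gives $r(N)=N^{-1/2}\,3^{(1+o(1))\log N/\log\log N}$, which is part (iii). ∎
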